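\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bw}{\boldsymbol{w}}

\begin{document}

\title{A Short Approximation Analysis for Continual Learning in IoT Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In continual learning (CL) over an IoT network, a mobile agent chooses the order of $T$ tasks and pays for both forgetting and travelling. Hao and Duan gave an $\mathcal{O}(T^3)$-time algorithm for this problem. With $m$ features, $n$ samples and $r=1-\frac{n}{m}$, its approximation ratio is $\frac32$ in the underparameterized case, $\frac32+r^{1-T}$ in the overparameterized case, and $\frac32$ for $m\gg n$. Their proof estimates a separate quotient for each claim. We obtain all three claims from one short argument. Once task dissimilarity is measured relative to the algorithm's last task, a one-line inequality bounds the forgetting loss in every regime, and it only remains to add the classical tree-plus-matching bound, which we prove in full. The argument also sharpens the overparameterized ratio to $\max\{\frac32,r^{2-T}\}$ and replaces $m\gg n$ by $m\ge 3(T-2)n$.
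\end{abstract}

\section{Introduction}

Continual learning (CL) trains one model on tasks that arrive one after another, at the risk of forgetting the earlier ones (e.g., \cite{parisi}). How much is forgotten depends on the task order (e.g., \cite{bell}, \cite{evron}, \cite{lin}). In an IoT network, a vehicle that gathers its own data can choose this order, but it must pay to travel between tasks.

Hao and Duan \cite{hao} formulated the resulting routing problem and designed an approximation algorithm for it. Their main result \cite[Propositions 2 and 3]{hao} gives the ratio $\frac32$ in the underparameterized case and $\frac32+r^{1-T}$ in the overparameterized case, improving to $\frac32$ for $m\gg n$. Here $T$, $m$ and $n$ count the tasks, features and samples, and $r:=1-\frac nm$. Their proof first bounds the travelling cost through an optimal Hamiltonian path, an optimal Hamiltonian cycle of an auxiliary graph and a cited matching bound. It then estimates three quotients, the last one in the limit $r\to1$.

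The travelling part has a long history. Adding a matching to a spanning tree is due to Christofides \cite{christofides} and Serdyukov \cite{serdyukov}, and Hoogeveen \cite{hoogeveen} adapted the method to paths. Recently, Lu \textit{et al.} \cite[Lemma 4.4]{lu} used it to compare a path having one prescribed end with the best path having free ends, which is the comparison needed here. However, these four works involve no forgetting loss.

In this paper, we show \textit{how to obtain all three guarantees from a single comparison with an arbitrary route}. We subtract the smallest total dissimilarity of a task from that of every task. The algorithm's last task then contributes zero, so the weight of the last position drops out. One line now bounds the forgetting loss in both regimes. The proof needs no auxiliary optimum, quotient estimate or limit, and it gives the better ratio $\max\{\frac32,r^{2-T}\}$ for the same algorithm.

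Our simplification lies in this normalization and in the term-by-term comparison. Bounding position weights by their extreme values already appears in \cite{hao}. For the travelling cost we write out the classical argument of \cite{christofides,serdyukov,hoogeveen,lu} and claim no novelty for it. No approximation guarantee is quoted.

\section{System Model and Problem Formulation}

We begin by recalling the model of \cite{hao}, and then state the two objectives to be minimized.

\subsection{System Model}

An agent visits $T\ge2$ regions along a route $\bt=(\tau_1,\dots,\tau_T)$, which is a permutation of $[T]:=\{1,\dots,T\}$. The travelling costs $c_{i,j}=c_{j,i}\ge0$ satisfy the triangle inequality, with $c_{i,i}=0$. The cost of any sequence of regions is
\begin{equation*}
C(u_0,\dots,u_\ell):=\sum_{t=1}^{\ell}c_{u_{t-1},u_t}.
\end{equation*}

In region $i$, the agent draws $n$ samples from a linear model with $m$ standard Gaussian features, ground truth $\bw_i^*$ and Gaussian noise of variance $\sigma^2$. In the underparameterized case $n\ge m+2$, it adopts the least-squares predictor. In the overparameterized case $m\ge n+2$, it adopts the interpolating predictor nearest to its previous one, starting from $\bw_0$. If $\bw$ is the final predictor, the overall loss is the forgetting loss $\frac1T\sum_i\|\bw-\bw_i^*\|^2$ plus $\frac1TC(\bt)$.

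\subsection{Problem Formulation}

The route must be chosen without access to the ground truths, using only the following information.

\begin{assumption}\label{a1}
The agent knows bounds $\Delta_{i,j}=\Delta_{j,i}\ge\|\bw_i^*-\bw_j^*\|^2$ and $\Delta_{i,0}\ge\|\bw_i^*-\bw_0\|^2$ for $i,j\in[T]$, with $\Delta_{i,i}=0$.
\end{assumption}

Let $S_i:=\sum_{j=1}^T\Delta_{i,j}$ be the total dissimilarity of region $i$. The problem of \cite{hao} is to minimize
\begin{equation}\label{eu}
\bar\pi_u(\bt):=\frac{S_{\tau_T}}{T}+\frac{C(\bt)}{T}+\frac{m\sigma^2}{n-m-1}
\end{equation}
in the underparameterized case, and
\begin{align}
\bar\pi_o(\bt):={}&\sum_{t=1}^T\frac{(1-r)r^{T-t}}{T}S_{\tau_t}+\frac{C(\bt)}{T}\nonumber\\
&+\frac{r^T}{T}\sum_{i=1}^T\Delta_{i,0}+\frac{(1-r^T)m\sigma^2}{m-n-1}\label{eo}
\end{align}
in the overparameterized case. These objectives come from inserting Assumption~\ref{a1} into the expected-loss formulas of Lin \textit{et al.} \cite{lin}. The guarantees of \cite{hao}, like ours, concern the explicit functions \eqref{eu} and \eqref{eo}, so those formulas play no part in the proof.

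\section{The Agent's Overall Loss in a Common Form and NP-Hardness}

In this section, we first write the two objectives in one form. We then recall why exact minimization is hard.

\subsection{A Common Form for Both Cases}

Fix a region $v\in\arg\min_iS_i$ and put $d_i:=S_i-S_v$, so that $d_i\ge0$ and $d_v=0$. Define position weights $a_t$ and a number $\rho$ as follows.
\begin{itemize}
\item \textit{Underparameterized case:} $(a_1,\dots,a_T):=(0,\dots,0,1)$ and $\rho:=1$.
\item \textit{Overparameterized case:} $a_t:=(1-r)r^{T-t}$ and $\rho:=r^{2-T}$.
\end{itemize}
Either way,
\begin{equation}\label{ea}
0\le a_1\le\dots\le a_T\quad\text{and}\quad a_{T-1}=\rho\,a_1.
\end{equation}
Let $\bar\pi$ be the relevant objective. Substituting $S_i=S_v+d_i$ into \eqref{eu} or \eqref{eo} gives
\begin{equation}\label{ec}
T\bar\pi(\bt)=K+D(\bt)+C(\bt),\quad D(\bt):=\sum_{t=1}^Ta_td_{\tau_t}.
\end{equation}
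Here $K$ collects $S_v\sum_ta_t$ and the constant terms, so it is nonnegative and independent of the route.

\subsection{NP-Hardness}

Given a graph on $[T]$, set all $\Delta_{i,j}=0$, and let $c_{i,j}$ be $1$ on edges and $2$ on non-edges. These costs are metric and $D\equiv0$. An optimal route therefore has $C(\bt)=T-1$ exactly when the graph has a Hamiltonian path. Deciding this is NP-complete \cite{garey}, which gives the hardness result of \cite{hao}.

\begin{proposition}
Minimizing \eqref{eu} is NP-hard, and so is minimizing \eqref{eo}.
\end{proposition}

\section{The Approximation Algorithm, Analysis and Examples}

In this section, we first restate the algorithm of \cite{hao} and give its guarantee for both cases at once. Two examples then show how much room the guarantee leaves.

\subsection{The Algorithm}

Algorithm~\ref{Al1} uses a dummy vertex $v_0$, joined to every region at zero cost. Step~4 may keep any one occurrence of each region other than $v$, so it covers the shortcutting rule of \cite{hao}.

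\begin{algorithm}
\caption{The Algorithm of Hao and Duan \cite{hao}}
\label{Al1}
\begin{algorithmic}[1]
\REQUIRE Costs $c_{i,j}$ and bounds $\Delta_{i,j}$.
\ENSURE A route $\bt^*$ ending at $v\in\arg\min_iS_i$.
\STATE Compute $v$ and a minimum spanning tree $B$ on $[T]$.
\STATE Compute a minimum-cost perfect matching $M$ on the set $O$ of odd-degree vertices of the tree $B+vv_0$.
\STATE Traverse an Eulerian circuit of the multigraph $B+vv_0+M$, starting at $v_0$ and finishing with the tree edge $vv_0$.
\STATE Delete $v_0$ and keep one occurrence of each region, choosing the last occurrence for $v$.
\RETURN The remaining sequence $\bt^*$.
\end{algorithmic}
\end{algorithm}

The steps are well defined: $|O|$ is even by the handshake lemma, and the multigraph in Step~3 is connected with all degrees even.

\subsection{Analysis for Both Cases}

\begin{proposition}\label{main}
Algorithm~\ref{Al1} runs in $\mathcal{O}(T^3)$ time, and its output satisfies
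\begin{equation*}
\bar\pi(\bt^*)\le\max\{\tfrac32,\rho\}\,\bar\pi(\bt)\quad\text{for every route }\bt.
\end{equation*}
Its approximation ratio is thus at most $\frac32$ in the underparameterized case, and at most $\max\{\frac32,r^{2-T}\}$ in the overparameterized case. The latter bound equals $\frac32$ if $m\ge3(T-2)n$.
\end{proposition}

Since $\max\{\frac32,r^{2-T}\}<\frac32+r^{1-T}$, this contains Propositions~2 and~3 of \cite{hao}. The proof, given in the Appendix, adds up the two inequalities $D(\bt^*)\le\rho D(\bt)$ and $C(\bt^*)\le\frac32C(\bt)$.

For $T=2$, we have $\rho=1$ and both routes have the same travelling cost. The first inequality then also recovers \cite[Corollary 1]{hao}.

\begin{corollary}
For $T=2$, Algorithm~\ref{Al1} is optimal in both cases.
\end{corollary}

\subsection{Examples for Verification}

The following examples are not needed for the proof. In both, we take $\sigma=0$, $\bw_i^*=\bw_0$ for all $i$, and every unspecified bound $\Delta$ equal to zero. This gives $K=0$.

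First, place three regions at the points $-1,0,1$ of a line, with dissimilarity bound $\varepsilon>0$ between the outer two. Algorithm~\ref{Al1} ends in the middle and travels a distance of $3$, while the straight route travels $2$. Its ratio tends to $\frac32$ as $\varepsilon\to0$, so this constant cannot be lowered in either case.

Second, consider the overparameterized case with $T\ge3$, $c_{i,j}=\varepsilon|i-j|$ and $\Delta_{T-2,T-1}=\Delta_{T-1,T-2}=1$. Algorithm~\ref{Al1} may choose $v=T$, and it then returns $(1,\dots,T)$. Compare this with a route that starts with regions $T-2$ and $T-1$. As $\varepsilon\to0$, the quotient of the two losses tends to
\begin{equation*}
\frac{a_{T-2}+a_{T-1}}{a_1+a_2}=r^{3-T}\ge1+\frac{(T-3)n}{m}.
\end{equation*}
Hence the term $r^{2-T}$ is within a factor $1/r$ of the best possible for this algorithm. The ratio $\frac32$ can also fail whenever $n+2\le m<2(T-3)n$. The condition $m\gg n$ must therefore let $m/n$ grow linearly in $T$, as it does in Proposition~\ref{main}.

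\section{Conclusion}

We have proved the approximation guarantees of Hao and Duan with one inequality for forgetting and one for travelling. The same argument serves both parameter regimes, lowers the overparameterized ratio to $\max\{\frac32,r^{2-T}\}$, and gives an explicit feature number beyond which the ratio is $\frac32$.

\onecolumn
\appendix

\subsection{Proof of Proposition~\ref{main}}

Fix any route $\bt$.

\textit{Forgetting.} The route $\bt^*$ ends at $v$ and $d_v=0$, so \eqref{ea} gives
\begin{equation}\label{eD}
D(\bt^*)\le a_{T-1}\sum_{i=1}^Td_i=\rho\,a_1\sum_{i=1}^Td_i\le\rho\,D(\bt).
\end{equation}

\textit{Travelling.} Write $c(\cdot)$ for the total cost of a set of edges. By the triangle inequality, passing to a subsequence of a sequence of regions never increases $C$. We do not apply this to sequences containing $v_0$, where the triangle inequality can fail.

The set $O$ has even size and contains the leaf $v_0$. List its other members as $u_0,\dots,u_{2k}$, in the order in which $\bt$ visits them. Then
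\begin{equation*}
\{u_0u_1,\dots,u_{2k-2}u_{2k-1}\}\cup\{u_{2k}v_0\}
\quad\text{and}\quad
\{v_0u_0\}\cup\{u_1u_2,\dots,u_{2k-1}u_{2k}\}
\end{equation*}
are perfect matchings on $O$ whose costs sum to $C(u_0,\dots,u_{2k})\le C(\bt)$. Hence $c(M)\le\frac12C(\bt)$. Also $c(B)\le C(\bt)$, because the edges of $\bt$ form a spanning tree. The vertex $v_0$ has degree two in Step~3, so it occurs only at the two ends of the circuit. Deleting it leaves a sequence of regions of cost $c(B)+c(M)$, of which $\bt^*$ is a subsequence. Therefore
\begin{equation}\label{eC}
C(\bt^*)\le c(B)+c(M)\le\tfrac32\,C(\bt).
\end{equation}

\textit{Overall loss.} Since $K$, $D$ and $C$ are nonnegative, \eqref{ec}, \eqref{eD} and \eqref{eC} yield
\begin{equation*}
T\bar\pi(\bt^*)\le K+\rho\,D(\bt)+\tfrac32\,C(\bt)\le\max\{\tfrac32,\rho\}\,T\bar\pi(\bt).
\end{equation*}
If $m\ge3(T-2)n$ in the overparameterized case, Bernoulli's inequality gives $1/\rho=(1-\frac nm)^{T-2}\ge1-\frac{(T-2)n}{m}\ge\frac23$, so the maximum is $\frac32$.

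\textit{Running time.} A minimum-cost perfect matching in a complete graph on an even number $N$ of vertices can be computed in $\mathcal{O}(N^3)$ time \cite{lawler}, and $|O|\le T+1$. The sums $S_i$, the spanning tree, the Eulerian circuit and the deletions take $\mathcal{O}(T^2)$ time. $\hfill\square$

\end{document}
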